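\documentclass[onecolumn,prl]{revtex4}

\usepackage{amsmath,amssymb}

\newcommand{\half}{\tfrac12}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\Tr}{\mathop\mathrm{Tr}}
\newcommand{\diag}{\mathop\mathrm{diag}}
\newcommand{\arccot}{\mathop\mathrm{arccot}}
\renewcommand{\Im}{\mathop\mathrm{Im}}
\newcommand{\mat}{\mathbf}
\renewcommand{\vec}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand\cin{c_\textrm{in}}
\newcommand\cout{c_\textrm{out}}

\begin{document}

\title{Graph spectra and the limit of community detection in the critical window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  In a network of $n$ vertices the detectability transition is rounded over
  a window of relative width~$n^{-1/3}$.  For the symmetric two-group
  stochastic block model with any diverging mean degree, we find the
  largest mean squared overlap with the communities that any method can
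  achieve inside this window.  It is asymptotic to $n^{-1/3}$ times a
  universal function, given by the ground state of the stochastic Airy
  operator.  We prove that a single eigenvector reaches this limit, constant
  included, whenever the mean degree is at least a positive power of~$n$.
  At fixed edge density the leading eigenvector of the modularity matrix
  does so, and in sparse networks one can use the Bethe Hessian built from
  that matrix.  For bounded mean degree greater than one we prove an upper
  bound of order~$n^{-1/3}$.
\end{abstract}

\maketitle

Communities that are present in a network cannot always be found.
Nadakuditi and Newman~\cite{NN12} calculated the point at which the leading
eigenvector of the modularity matrix loses its correlation with the groups
of a stochastic block model of large mean degree.  It coincides with the
threshold predicted for Bayesian inference~\cite{DKMZ11}, which has since
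been established rigorously for two groups~\cite{MNS}, and they concluded
that the spectral method is optimal.  Their simulations also show that in a
finite network the transition is rounded, so that the eigenvector retains a
little information where the limiting theory gives it none.

In this paper we ask how far that optimality extends.  At a fixed distance
above the threshold the eigenvector is less accurate than the Bayesian
estimate~\cite{DAM17}, so the place to look is the rounded region itself.
Could a better method, given unlimited computing time, move the transition
by a fraction of its width, or gain a constant factor within it?  We show
that in dense networks it could not.  We show also that the same sharp limit
holds for every diverging mean degree, and that a modified matrix attains it
down to mean degree~$n^\delta$, for any $\delta>0$.

Earlier results on the block model do not reach this precision.  The mutual
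information is known to within~$o(n)$~\cite{DAM17}, whereas we need its
increments to within~$o(1)$.  Finite-size effects have been studied
in~\cite{Young17}.  Information-percolation bounds~\cite{perc} give the
correct order of the overlap once the mean degree is of order~$n^{1/3}$ or
more, but not the constant.  Spectral results treat the edge of the centered
matrix~\cite{sparse}, or signals a fixed distance from the
threshold~\cite{HLY23,BH}.  For Gaussian matrices more is known.  The
critical eigenvalues were found in~\cite{BV13} and, in the complex case, the
critical eigenvectors in~\cite{BW22}.  Du and Huang~\cite{DH26} compared the
Ising and spherical spin glasses at their critical temperature, using an
average over rotations that goes back to Comets~\cite{Comets96}.  The first
stage of our argument adapts that idea.  The two later stages, which carry
the posterior distribution and the eigenvector over to sparse networks, are
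our main contribution.

We use the following form of the model.  The vertices receive independent
uniform labels $\sigma_i=\pm1$, and $\vec{u}=\sigma/\sqrt{n}$.  Given the
labels, each pair $i,j$ is joined independently with probability
$p(1+\eps\sigma_i\sigma_j)$, where $p\le\half$ may depend on~$n$ and is
known.  In terms of $\cin=np(1+\eps)$ and $\cout=np(1-\eps)$, the mean
degree is $d=np=\half(\cin+\cout)$, and we place ourselves in the window
\begin{equation}
\theta \equiv {\cin-\cout\over\sqrt{2(\cin+\cout)(1-p)}} = 1 + w\,n^{-1/3},
\end{equation}
with $w$ a fixed real number.  For $p\to0$, the point $\theta=1$ is the
threshold of~\cite{NN12}.  Note that $\eps=\theta\sqrt{(1-p)/d}$.  A
\emph{method} is any rule, possibly randomized, that produces a unit
vector~$\vec{v}$ from the adjacency matrix~$\mat{A}$.  We score it by
$\E(\vec{u}\cdot\vec{v})^2$, the quantity called $\alpha^2$ in~\cite{NN12}.

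Consider the stochastic Airy operator $-\partial_x^2+x+2b'(x)$ on $x\ge0$,
where $b'$ is white noise, with boundary condition $\psi'(0)=-w\psi(0)$.
Its spectrum is almost surely discrete and simple~\cite{BV13}.  Let
$\Lambda(w)$ be its lowest eigenvalue and $\psi_w$ the normalized ground
state, and define
\begin{equation}
a(w) = \E\,\psi_w(0)^2 > 0.
\end{equation}
This function replaces the kinked function $\max(2w,0)$ that one obtains by
expanding the limiting formula $\alpha^2=\max(1-\theta^{-2},0)$.

\medskip\noindent\textbf{Theorem 1.} \emph{If $d\to\infty$, however slowly,
then}
\begin{equation}
\lim_{n\to\infty} n^{1/3} \sup_{\textrm{methods}} \E(\vec{u}\cdot\vec{v})^2
  = a(w).
\end{equation}
\emph{If only $\liminf d>1$, the supremum is $O(n^{-1/3})$.}\medskip

In particular, in either case no division of the vertices into two groups
classifies more than $\half n+O(n^{5/6})$ of them correctly on average, even
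up to an exchange of the group names.

To attain the limit, let $h_{ij}=(A_{ij}-p)/\sqrt{d(1-p)}$ be the normalized
elements of the modularity matrix, and form their Bethe
Hessian~\cite{SKZ14},
\begin{equation}
H_{ij} = -{h_{ij}\over1-h_{ij}^2}\quad(i\ne j), \qquad
H_{ii} = 1 + \sum_{k\ne i} {h_{ik}^2\over1-h_{ik}^2}.
\label{eq:bethe}
\end{equation}
Since $h_{ij}$ takes two values, $\mat{H}$ is a linear combination of
$\mat{A}$, the diagonal matrix of degrees, the identity, and a uniform
matrix.

\medskip\noindent\textbf{Theorem 2.} \emph{Suppose $d\ge n^\delta$ for some
$\delta>0$.  Then $n^{2/3}$ times the lowest eigenvalue of $\mat{H}$
converges in law to~$\Lambda(w)$, and the corresponding eigenvector
satisfies $n^{1/3}\E(\vec{u}\cdot\vec{v})^2\to a(w)$.  If $p$ is fixed, the
leading eigenvector of the modularity matrix $A_{ij}-p$ also satisfies
$n^{1/3}\E(\vec{u}\cdot\vec{v})^2\to a(w)$.}\medskip

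The proofs need some notation.  In each model below, $\av{\ldots}$ is the
average over independent samples $\sigma^1,\sigma^2,\ldots$ from the
posterior distribution, called replicas, and $\nu(\phi)=\E\av{\phi}$.  We
put $R=\vec{u}^1\cdot\vec{u}^2$ and $\mat{M}=\av{\vec{u}\vec{u}^T}$, and
\begin{equation}
V = n^{1/3}\,\E\|\mat{M}\|, \qquad U = n^{2/3}\nu(R^2).
\end{equation}
The best method returns the leading eigenvector of~$\mat{M}$, so $V$ is the
scaled supremum in Theorem~1.  Since $\Tr\mat{M}^2=\av{R^2}$, we have
$V\le\sqrt{U}$.  Neither $U$ nor $V$ decreases when data are added.
Constants~$C$ may depend on $w$ and on $\liminf d$.

An \emph{observation} of a pair $e=\{i,j\}$ is a variable $y\in(-1,1)$ whose
law, given $\tau=\sigma_i\sigma_j$, is $1+y\tau$ times a reference law of
mean zero.  We write $\E_0$ for averages over the reference law.  Seeing
$A_{ij}$ is equivalent to the observation $y=\theta h_{ij}$, for which
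$|y|\le\eps$ and $\E_0y^2=\theta^2/n$.  Seeing a Gaussian variable~$g$ of
unit variance and mean $\tau\sqrt{s/n}$ is equivalent to
$y=\tanh(g\sqrt{s/n})$.  We call this a Gaussian observation of
strength~$s$.  Its reference law is symmetric, with
$\E_0y^2=s/n+O(n^{-2})$.  If $m=\av{\tau}$ before an observation is made,
then $y$ has conditional density $1+ym$, and the posterior is multiplied by
$(1+y\tau)/(1+ym)$.

\medskip
Our calculation has three stages.  In the first we solve the problem for the
Gaussian matrix
\begin{equation}
\mat{Y} = \theta\,\vec{u}\vec{u}^T + \mat{W},
\label{eq:goe}
\end{equation}
where $\mat{W}$ belongs to the Gaussian orthogonal ensemble (GOE) with
off-diagonal variance~$1/n$.  This amounts to a Gaussian observation of
strength~$\theta^2$ on every pair.

We begin with the percolation argument of~\cite{perc}.  For any function $f$
of the labels, an observation raises $\E\av{f}^2$ by the mean of
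$(\av{f\tau}-\av{f}m)^2\,\E_0[y^2/(1+ym)]$.  For a symmetric reference law
the last factor is at most $\E_0y^2/(1-m^2)$, which is the factor obtained
by revealing $\tau$ outright with probability~$\E_0y^2$.  Now $\nu(R^4)$ is
an average of terms $\E\av{\sigma_i\sigma_j\sigma_k\sigma_l}^2$, so it can
only grow as we make this replacement on one pair after another.  At the
end, $nR$ is a sum, with random signs, of the component sizes of a random
graph in its critical window.  The mean size of the component of a given
vertex is $\chi=O(n^{1/3})$, and the tree-graph inequalities bound the
second moment of the sum of squared sizes by
$(n\chi)^2+3n\chi^5$~\cite{crit}.  Hence, locally uniformly in~$w$,
\begin{equation}
\nu(R^4) \le C n^{-4/3}.
\label{eq:r4}
\end{equation}
Let $L_{\vec{x}}=\exp(\half n\theta\,\vec{x}^T\mat{Y}\vec{x}-\frac14n\theta^2)$
be the likelihood ratio of a unit vector~$\vec{x}$, and let $Z$ be its prior
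average.  For any prior on unit vectors, the standard derivative formulas
for Gaussian channels~\cite{GSV} give
\begin{equation}
{d\,\E\log Z\over d\theta^2} = {n\over4}\,\nu(R^2), \qquad
0 \le {d\,\nu(R^2)\over d\theta^2} \le {n\over2}\,\nu(R^4).
\label{eq:immse}
\end{equation}
Thus $U$ is locally bounded and locally Lipschitz in~$w$, uniformly in~$n$.

Next let $2+n^{-2/3}\xi(w)$ be the top eigenvalue of~$\mat{Y}$, with
eigenvector~$\vec{v}$, and let $O=n^{1/3}(\vec{u}\cdot\vec{v})^2$.  The
function $\xi(w)$ is convex with derivative~$O$.  The Cauchy--Schwarz
inequality for fourth-order tensors gives
$\av{(\vec{u}\cdot\vec{v})^4}\le\av{R^4}^{1/2}$, so $\E O^2\le C$ and the
increments of $\xi$ are uniformly integrable.  Bloemendal and
Vir\'ag~\cite{BV13} proved that the lowest eigenvalues of
$n^{2/3}(2-\mat{Y})$ converge jointly in law to those of the operator above.
Clipping $\xi$ at a large level and then removing the clipping, we obtain
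\begin{equation}
\int_{w_1}^{w_2}\E O\,dw = \E[\xi(w_2)-\xi(w_1)]
  \to \E[\Lambda(w_1)-\Lambda(w_2)] = \int_{w_1}^{w_2} a(w)\,dw.
\end{equation}
Here we used $-\Lambda'(w)=\psi_w(0)^2$, the perturbation formula for a
simple eigenvalue.  This derivative is continuous and nondecreasing, so $a$
is too.  Since $\E O$ is monotone in~$w$, it follows that $\E O\to a(w)$
locally uniformly.

To see that nothing beats this eigenvector, we compare with the uniform
prior on the unit sphere, marked by a subscript~$\circ$.  The spherical
posterior has density proportional to~$L_{\vec{x}}$.  By reflecting and
exchanging coordinates in the eigenbasis of~$\mat{Y}$, one sees that
$\mat{M}_\circ$ has the same eigenvectors as $\mat{Y}$, in the same order.
Therefore $V_\circ=\E O$.  The eigenvalues of $\mat{Y}$ have the same law
under both priors, and $Z_\circ$ depends only on them, so
$\mathcal{D}=\E\log(Z/Z_\circ)\ge0$ is the difference between the values of
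$\E\log Z$ in the two models.  We claim that $\mathcal{D}\to0$.

Let $J(q)$ be the GOE average of $L_{\vec{x}}L_{\vec{x}'}/Z_\circ$ for unit
vectors with $\vec{x}\cdot\vec{x}'=q$.  The matrix
$\vec{x}\vec{x}^T+\vec{x}'\vec{x}'^T$ has eigenvalues $1\pm q$, so rotation
invariance makes $J$ even and convex, and hence nondecreasing in~$|q|$.
Jensen's inequality applied to $Z_\circ$ gives $J\le e^{Cn}$.  Under the
spherical prior $q$ has density $P_\circ(q)\propto(1-q^2)^{(n-3)/2}$, and
$\int P_\circ J\,dq=1$.  Under the prior on labels it has a binomial
law~$P(q)$ on a lattice of spacing~$2/n$.  Attach to each lattice point the
interval of length $2/n$ on its side away from the origin.  For
$|q|\le\half$, Stirling's formula shows that $P(q)e^{-\pi(q)}$ is at most
$1+o(1)$ times the integral of $P_\circ$ over this interval, where
$\pi(q)=C'(nq^4+|q|)$.  If $C'$ is large, the terms with $|q|>\half$ in the
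following sum are negligible, and so
\begin{equation}
\E\Bigl[{Z\over Z_\circ}\av{e^{-\pi(R)}}\Bigr]
  = \sum_q P(q)\,e^{-\pi(q)}J(q) \le 1+o(1).
\end{equation}
By Jensen's inequality $\mathcal{D}\le\nu(\pi(R))+o(1)$, which tends to zero
by Eq.~\eqref{eq:r4}.

As an estimate of $\vec{u}\vec{u}^T$, the matrix $\mat{M}_\circ$ has the same
mean square error for every unit vector~$\vec{u}$.  Since $\mat{M}$ is a
conditional expectation, this implies
$U-U_\circ=n^{2/3}\,\E\Tr(\mat{M}-\mat{M}_\circ)^2$, and hence
$V_\circ\le V\le V_\circ+\sqrt{U-U_\circ}$.  By Eq.~\eqref{eq:immse} and the
claim, the integral of $U-U_\circ$ over any bounded range of $w$ tends to
zero.  As $V$ is monotone and $a$ is continuous, $V\to a(w)$ locally
uniformly for the Gaussian matrix.

\medskip
In the second stage we move from the Gaussian matrix to the network,
assuming $\liminf d>1$.  Give each pair two observations.  The first is
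$A_{ij}$ with probability~$t$, and otherwise a Gaussian observation whose
strength $\theta^2+O(1/n)$ is chosen to make $\E_0y^2=\theta^2/n$ exactly.
The second is Gaussian of strength $xn^{-1/3}$, with $x\ge0$ in a bounded
range.  The network is the point $(t,x)=(1,0)$, while $t=0$ is the
model~\eqref{eq:goe} with parameter $w+\half x+o(1)$.  Let $Z$ be the prior
average of the likelihood ratio, taking the standard normal law as reference
for the second observation, and let $F(t,x)=\E\log Z$.  As in
Eq.~\eqref{eq:immse}, $F$~is nondecreasing and convex in~$x$, with
$\partial_xF=\frac14(U-n^{-1/3})$.

We need a crude bound on the overlap.  For any $z>0$ the event $Z\le z$ has
probability at most~$z$.  The reference average of the product of the
likelihood ratios of two labelings with overlap~$q$ is at most
$e^{\lambda nq^2/2}$, where $\lambda=\theta^2+xn^{-1/3}$.  Also
$P(q)\le e^{-n(q^2/2+q^4/12)}$.  Therefore
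\begin{equation}
\nu(|R|>q_0) \le z + {1\over z}\sum_{|q|>q_0} e^{n(\lambda-1)q^2/2-nq^4/12}.
\end{equation}
Taking $q_0^2=12|\lambda-1|+n^{-1/3}$ and $z=n^{-2}$, we find for large $n$
that
\begin{equation}
n\,\nu(R^4) \le 1 + C(1+x)\,U.
\label{eq:crude}
\end{equation}

Now let $\phi$ be a function of the replicas in $[k]=\{1,\ldots,k\}$.  After
one more observation, $\nu(\phi)$ becomes
$\E\,\E_0\bigl[\av{\phi\prod_{a\le k}(1+y\tau^a)}(1+ym)^{1-k}\bigr]$.  Expand
the last factor to third order and write the powers of $m$ using new
replicas.  The change in $\nu(\phi)$ is then
\begin{equation}
\sum_S \kappa_S\,\E_0\bigl[y^{|S|}\bigr]\,\nu(\phi\,\tau^S)
  + O\bigl(\eps^2n^{-1}\,\nu(|\phi|\,m^4)\bigr).
\label{eq:add}
\end{equation}
Here $S$ runs over the subsets of $[k+3]$ with $|S|\ge2$, a superscript $S$
denotes the product over the replicas in~$S$, and the $\kappa_S$ are
numerical coefficients with $\kappa_{[k]}=1$.  The error term uses
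$\E_0[y^4(1-|y|)^{-k-3}]=O(\eps^2/n)$, which holds for all our observations,
as does $\E_0|y|^3=O(\eps/n)$.  In particular, adding or deleting one
observation changes $\nu(\phi)$ by $O(\nu(|\phi|)/n)$.

The terms with $|S|=2$ are the same for an edge and its Gaussian substitute.
The other terms involve the multiple overlaps $Q_S=n^{-1}\sum_i\sigma_i^S$,
and we claim that these are very small:
\begin{equation}
\nu(Q_S^2) \le C\,[\,n^{-1}+\nu(R^4)\,] \qquad\textrm{for } |S|\ge3.
\label{eq:multi}
\end{equation}
Each moment of $Q_S$ is an average of $|S|$th powers of posterior
correlations.  Hence $\nu(Q_S^4)\le\nu(R^4)$ for $|S|\ge2$, and
$\nu(Q_S^2)\le\nu(Q_{[4]}^2)$ for $|S|\ge4$.  It is thus enough to bound
$\Gamma=\nu(Q_{[3]}^2)+\nu(Q_{[4]}^2)$.  Note that $\E m^4\le2\Gamma$, and
that by Jensen's inequality this remains true if observations are deleted.

We use the cavity method~\cite{Talagrand}.  Let $k$ be 3 or~4, let
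$Q=Q_{[k]}$, and let a prime indicate that vertex~$n$ is left out of an
overlap.  Let $\nu_r$ refer to the model in which each observation involving
vertex~$n$ is kept with probability~$r$.  There are fewer than $2n$ of
these, so $\nu_r\le C\nu$ on nonnegative functions.  For $0<\rho<1$ put
$\mathcal{E}=\rho\Gamma+\rho^{-3}[n^{-1}+\nu(R^4)]$.  If $|\phi|\le|Q'|$,
then $|\phi|\le\rho+\rho^{-3}Q'^4$, and summing Eq.~\eqref{eq:add} over the
observations at vertex~$n$ gives
\begin{equation}
{d\over dr}\,\nu_r(\phi) = \sum_S \beta_S\,\nu_r(\phi\,\sigma_n^S Q_S')
  + O(\mathcal{E}).
\label{eq:cavity}
\end{equation}
The coefficients $\beta_S$ are bounded, and
$|\beta_{[k]}|\le\theta^2\eps+o(1)$.

By symmetry $\nu(Q^2)=n^{-1}+\nu_1(\phi)$ with $\phi=\sigma_n^{[k]}Q'$.  At
$r=0$ the spins $\sigma_n^a$ are independent fair signs, so $\nu_0(\phi)=0$.
Apply Eq.~\eqref{eq:cavity} to $\phi$, and then again to each of the
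functions $\phi\,\sigma_n^SQ_S'$.  H\"older's inequality gives
$\nu(|QQ_SQ_{T}|)\le\Gamma^{1/2}\nu(R^4)^{1/2}\le\mathcal{E}$, so each
$\nu_r(\phi\,\sigma_n^SQ_S')$ varies by only $O(\mathcal{E})$ as $r$ goes
from 0 to~1.  For $S\ne[k]$ it vanishes at $r=0$.  For $S=[k]$ it equals
$\nu(Q'^2)$ at $r=1$.  Thus
\begin{equation}
(1-\beta_{[k]})\,\nu(Q^2) = O(\mathcal{E}).
\end{equation}
Because $\liminf d>1$, the factor on the left is bounded away from zero.
Adding the cases $k=3,4$ and taking $\rho$ to be a small constant proves
Eq.~\eqref{eq:multi}.

We can now differentiate with respect to~$t$.  The derivative is a sum over
pairs of the difference between the effects of the two kinds of first
observation, and the second-order terms cancel.  Suppose $\phi$ is bounded
and invariant under permutations of the vertices.  Then
$\nu(\phi\tau^S)=\nu(\phi Q_S^2)+O(1/n)$, whether or not the observation on
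the pair is present.  For $F$, an observation contributes the mean of
$(1+ym)\log(1+ym)=ym+\half y^2m^2-\frac16y^3m^3+O(y^4m^4)$, and
$\E m^3=\nu(Q_{[3]}^2)+O(1/n)$.  Equations~\eqref{eq:add}
and~\eqref{eq:multi} therefore give
\begin{equation}
|\partial_tF| \le C\eps\,[1+n\,\nu(R^4)], \qquad
|\partial_t\nu(\phi)| \le C_\phi\,\eps\,[1+n\,\nu(R^4)],
\label{eq:dt}
\end{equation}
where $C_\phi$ depends on $\phi$ only through its bound and its number of
replicas.

At this point we have no useful bound on $U$ for $t>0$.  However,
Eqs.~\eqref{eq:crude} and~\eqref{eq:dt} combine into a closed inequality,
\begin{equation}
|\partial_tF| \le c\,[\,1+(1+x)\,\partial_xF\,], \qquad c=C\eps,
\end{equation}
valid for large $n$ with $C$ independent of the range of~$x$.  It says that
exchanging Gaussian variables for edges has no more effect than a shift
within the window.  Integrating along the curves $1+x\propto e^{\pm ct}$, we
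get $F(t,e^c-1)\ge F(0,0)-c$ and $F(t,x)\le F(0,(1+x)e^c-1)+c$.  By
convexity, for any fixed $x>0$,
\begin{equation}
\partial_xF(t,0) \le {F(t,e^c-1+x)-F(t,e^c-1)\over x}
  \le {F\bigl(0,(e^c+x)e^c-1\bigr)-F(0,0)+2c\over x}.
\label{eq:transport}
\end{equation}
The right-hand side involves only the Gaussian model and is bounded.  Hence
$U(t,0)\le C$ for all~$t$, and $V\le\sqrt{U}$ proves the second statement of
Theorem~1.

Suppose now that $d\to\infty$, so that $\eps\to0$.  Letting $n\to\infty$ and
then $x\to0$ in Eq.~\eqref{eq:transport}, and using the Lipschitz bound from
the first stage, we find $U(1,0)\le U(0,0)+o(1)$.  Moreover, by
Eqs.~\eqref{eq:crude} and~\eqref{eq:dt}, every bounded function of the
overlaps of finitely many replicas has the same average in the network as in
the Gaussian model, up to~$o(1)$.  Write $\tilde R=n^{1/3}R$.  Subtracting
the average of $\min(\tilde R^2,B^2)$ from $U$ and using Eq.~\eqref{eq:r4},
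we have in both models
\begin{equation}
\nu\bigl((\tilde R^2-B^2)_+\bigr) \le C/B^2+o(1).
\label{eq:ui}
\end{equation}

Finally, $n^{1/3}\|\mat{M}\|$ is the norm of the integral operator with
kernel $\tilde R$ on $L^2$ of the posterior.  Let $\mathcal{K}$ be the
operator whose kernel is $\tilde R$ clipped to $[-B,B]$.  By
Eq.~\eqref{eq:ui} and the Hilbert--Schmidt bound, $\E\|\mathcal{K}\|$ is
within $C/B+o(1)$ of~$V$.  For even~$k$,
\begin{equation}
\|\mathcal{K}\| \le (\Tr\mathcal{K}^k)^{1/k}
  \le \|\mathcal{K}\|^{1-2/k}B^{2/k},
\end{equation}
so $\|\mathcal{K}\|$ can be approximated uniformly by polynomials in
$\Tr\mathcal{K}^k$ with $k$ large.  Such polynomials are posterior averages
of bounded functions of overlaps.  Hence $V$ has the same limit $a(w)$ in
the two models, and Theorem~1 is proved.

\medskip
In the third stage we take $d\ge n^\delta$ and turn to the eigenvector.  We
follow the general plan of Green function comparison~\cite{EYY12}.  For a
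sparse adjacency matrix this is difficult, because the higher moments of the
elements move the band edge~\cite{sparse}.  For the
matrix~\eqref{eq:bethe}, an exact identity will allow us to match just two
moments.

Put $\mat{H}_0=\mat{H}+\theta\vec{u}\vec{u}^T$.  For $\zeta$ in a fixed
finite subset of the upper half-plane, let $z=\zeta n^{-2/3}$,
$\mat{G}=(\mat{H}_0-z)^{-1}$, $\Delta=\mat{G}-\mat{I}$, and
\begin{equation}
X(\zeta) = n^{1/3}\,\vec{u}^T\Delta\,\vec{u}, \qquad
\Theta(\zeta) = \Im\Tr\log(\mat{H}_0-z).
\end{equation}
Let $\Phi$ be a smooth function of these quantities, bounded together with
each of its derivatives.  Our aim is to show that
\begin{equation}
\E\,\Phi(\mat{H}_0) - \E\,\Phi(2-\mat{W}) \to 0.
\label{eq:compare}
\end{equation}

We first record what is known for dense matrices.  Write $Y\prec Y'$ if, for
all $\gamma,D>0$, we have $|Y|\le n^\gamma Y'$ with probability
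$1-O(n^{-D})$.  Let $\mat{N}$ be symmetric with independent centered
elements whose variances $s_{ij}$ are $O(1/n)$, and equal to $(1+o(1))/n$
off the diagonal.  Suppose the standardized elements have bounded moments of
every order.  The local law of Ajanki, Erd\H{o}s, and Kr\"uger~\cite{AEK}
states the following.  The Stieltjes transforms $m_i(\omega)$ that solve
$1/m_i=\omega-\sum_ks_{ik}m_k$ are bounded.  For $\omega=2+o(1)$ with
$\eta=|\Im\omega|\ge n^{-0.9}$, and for deterministic unit vectors
$\vec{a},\vec{b}$,
\begin{equation}
\vec{a}^T\bigl[(\omega-\mat{N})^{-1}-\diag(m_i)\bigr]\vec{b}
  \prec \sqrt{\max_i|\Im m_i|\over n\eta} + {1\over n\eta}.
\label{eq:aek}
\end{equation}

We apply it to matrices of the form
\begin{equation}
\mat{H}_0 = \diag(d_i) - \mat{N} + \mat{E}, \qquad
d_i = 2+\sum_{k\ne i}\Bigl(v_{ik}-{1\over n}\Bigr), \qquad
v_{ik} = {1+\eps's_is_k\over n}.
\label{eq:class}
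\end{equation}
Here $0\le\eps'\le\eps$, the numbers $s_i\in[-1,1]$ have mean
$\bar s=O(n^{-1/3})$, the off-diagonal variances of $\mat{N}$ are
$v_{ik}+O(n^{-2})$, and $\mat{E}$ is deterministic with norm
$O(n^{-1}\log n)$.  For all such matrices
\begin{equation}
\vec{a}^T\Delta\,\vec{b} \prec n^{-1/3}.
\label{eq:local}
\end{equation}
To see this, conjugate $\mat{N}$ by $\diag(\sqrt{2/d_i})$ and use
Eq.~\eqref{eq:aek} at $\omega=2-z$.  This approximates the inverse of
$(1-\half z)\diag(d_i)-\mat{N}$ by a bounded diagonal matrix with elements
$M_i$, where
\begin{equation}
1/M_i = 2-\bar M+\eps's_i\,b+O(n^{-2/3}), \qquad
b = n^{-1}\sum\nolimits_k s_k(1-M_k),
\end{equation}
and $\bar M$ is the mean of the~$M_i$.  It follows that
$b=O(n^{-1/3}+\eps'|b|)$, so $b=O(n^{-1/3})$.  Averaging over $i$ then gives
$\bar M(2-\bar M)=1+O(n^{-2/3})$, whence $M_i=1+O(n^{-1/3})$.  The matrix we
have inverted differs from $\mat{H}_0-z$ by $O(n^{-1}\log n)$ in norm.  By
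the identity $\|\mat{G}\vec{a}\|^2=\Im\vec{a}^T\mat{G}\vec{a}/\Im z$, this
difference is negligible, and Eq.~\eqref{eq:local} follows.

Consequently, for the matrices~\eqref{eq:class}, \emph{every derivative of
$\Phi$ of fixed positive order with respect to the matrix elements is
$\prec n^{-1/3}$}.  Indeed, each term in a derivative of $X$ contains two
factors $(\mat{G}\vec{u})_i$, and each term in a derivative of $\Theta$ is
the imaginary part of a product of elements of~$\mat{G}$.  The bound
survives a change of size $\prec n^{-1/2}$ in one element.  It may also be
used inside expectations, since $\|\mat{G}\|\le Cn^{2/3}$ always.

Now condition on the labels, assuming as we may that their mean is at most
$n^{-1/2}\log n$ in magnitude.  The variable $h_{ij}$ has mean
$\theta\sigma_i\sigma_j/n$ and second moment $v_{ij}$, with $s=\sigma$ and
$\eps'=\eps(1-2p)/(1-p)$.  We replace it by a variable that takes the two
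values $\pm\sqrt{v_{ij}}$ and has the same mean.  Once every pair has been
replaced, the diagonal of Eq.~\eqref{eq:bethe} is deterministic and
$\mat{H}_0$ has the form~\eqref{eq:class}.  We must show that the
replacement changes $\E\Phi$ by~$o(1)$.  Both kinds of variable satisfy
$|h|\le d^{-1/2}$ and $\E|h|^3\le2/(n\sqrt{d})$.

The pair $e=\{i,j\}$ contributes to $\mat{H}$ the $2\times2$ block
$(\mat{I}+\mat{T})^{-1}-\mat{I}$, where $\mat{T}$ has zero diagonal and
off-diagonal elements $h=h_{ij}$.  Let $\mat{G}$ and $\Delta$ be evaluated
at $h=0$, and let a subscript~$e$ select the indices $i,j$.  The Woodbury
formula gives
\begin{equation}
\mat{G}(h) = \mat{G} + \mat{G}_{\cdot e}\,\mat{T}\,
   (\mat{I}-\Delta_{ee}\mat{T})^{-1}\,\mat{G}_{e\cdot}\,, \qquad
\Theta(h) = \Theta + \Im\log\det(\mat{I}-\Delta_{ee}\mat{T}).
\label{eq:woodbury}
\end{equation}
This is the identity we need.  Each further power of $h$ comes with the
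small matrix $\Delta_{ee}$, where for the adjacency matrix it would come
with $\mat{G}_{ee}\simeq\mat{I}$.

We cannot expect Eq.~\eqref{eq:local} in the sparse network, where $G_{ij}$
is of order $d^{-1/2}$ on an edge.  We control sums of cubes instead.  For
each~$\zeta$ and each vertex~$a$ let
\begin{equation}
c_a = \sum_b|\Delta_{ab}|^3, \qquad
c_a' = n\,|(\mat{G}\vec{u})_a|^3, \qquad
c_0 = \sum_b|\Delta_{bb}|^3.
\end{equation}
Index these $O(n)$ quantities by~$\alpha$.  For a small $\gamma>0$ put
$K=n^\gamma$, $\ell=\lceil10/\gamma\rceil$, and
\begin{equation}
\Xi = \sum_\alpha\Bigl({1+c_\alpha\over K}\Bigr)^{\ell}, \qquad
\omega_\alpha = \Bigl({1+c_\alpha\over K}\Bigr)^{\ell-3}.
\end{equation}
Let $\tilde\Phi$ be $\Phi$ times a smooth cutoff with values in $[0,1]$,
equal to 1 for $\Xi\le1$ and to 0 for $\Xi\ge2$.  After all the replacements
$c_\alpha\prec1$ by Eq.~\eqref{eq:local}, so the cutoff equals 1 with
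probability tending to one.  Below, the exponents $C$ in $K^C$ do not depend
on~$\gamma$, and we choose $\gamma$ so small that $K^Cd^{-1/2}\to0$.

If $\Xi\le4$, the rows of $\mat{G}$ and the diagonal of $\Delta$ have
$\ell^3$ norms at most~$K$, and H\"older's inequality gives
$\sum_\alpha\omega_\alpha\le K$.  Define
$D_*=n^{-1/3}+\|\Delta_{ee}\|$, and
\begin{equation}
D_\alpha = D_* + \begin{cases}
  |\mat{G}_{ae}| & \textrm{for $c_a$ and $c_a'$},\\
  \bigl(\sum_b|G_{bi}G_{bj}|^3\bigr)^{1/3}
  + \bigl(\sum_b|\Delta_{bb}|^3|\mat{G}_{be}|^3\bigr)^{1/3}
  & \textrm{for $c_0$},
\end{cases}
\end{equation}
each maximized over~$\zeta$.  Summing over $i$ and $j$ first, we see that
when $\Xi\le4$,
\begin{equation}
\sum_e D_\alpha^3 \le nK^C \qquad\textrm{for every }\alpha.
\label{eq:sumd}
\end{equation}

Suppose $\Xi\le2$ for some value of $h$ in $[-d^{-1/2},d^{-1/2}]$, since
otherwise $\tilde\Phi$ vanishes on this interval.  By the resolvent
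identity, a change of $h$ by $h'$ within the interval alters each $c_\alpha$
and $D_\alpha$ by at most $K^C|h'|$.  Thus $\Xi\le4$ throughout, and the
$\omega_\alpha$ vary by bounded factors.  We claim that, with the $D$'s
evaluated at $h=0$,
\begin{equation}
|\partial_h^kX|+|\partial_h^k\Theta| \le K^CD_*^k, \qquad
|\partial_h^kc_\alpha| \le K^CD_\alpha^k \qquad (k=1,2,3).
\label{eq:derivs}
\end{equation}
(The second derivatives are Lipschitz, and the third are taken almost
everywhere.)  For $X$ and $\Theta$ this is immediate from
Eq.~\eqref{eq:woodbury}.  The same equation bounds the $k$th derivative of
$n^{1/3}(\mat{G}\vec{u})_a$, and the $\ell^3$ norm of the $k$th derivative
of row~$a$, by $K^C|\mat{G}_{ae}|\,\|\Delta_{ee}\|^{k-1}$.  This settles
$c_a'$ and~$c_a$.  For $c_0$ it gives
\begin{equation}
|\partial_h\Delta_{bb}| \le 2|G_{bi}G_{bj}|+CD_*|\mat{G}_{be}|^2, \qquad
|\partial_h^k\Delta_{bb}| \le CD_*^{k-1}|\mat{G}_{be}|^2 \quad(k=2,3).
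\end{equation}
So the vectors with elements $\partial_h\Delta_{bb}$ and
$\Delta_{bb}(h)|\mat{G}_{be}|$ have $\ell^3$ norms at most $K^CD_\alpha$.
Every term of $\partial_h^kc_0$ is bounded by a power of $D_*$ times a sum
over $b$ of a product of three vectors, each with $\ell^3$ norm at
most~$K^C$.  Counting the powers of $D_*$ and the two small vectors just
named, each term has at least $k$ small factors.  H\"older's inequality
completes the proof of Eq.~\eqref{eq:derivs}.  By the chain rule and
H\"older's inequality with the weights~$\omega_\alpha$,
\begin{equation}
|\partial_h^3\tilde\Phi|
  \le K^C\Bigl(D_*^3+\sum\nolimits_\alpha\omega_\alpha D_\alpha^3\Bigr).
\label{eq:third}
\end{equation}

Replace each pair independently with probability~$t$.  Because two moments
match, Taylor's theorem bounds $|\partial_t\E\tilde\Phi|$ by
$C/(n\sqrt{d})$ times the sum over pairs of the expected supremum of
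$|\partial_h^3\tilde\Phi|$.  The bound~\eqref{eq:third} is evaluated at
$h_{ij}=0$, and so at a different matrix for each pair.  But $h_{ij}$ is
independent of the other elements, and $|h_{ij}|\le2n^{-1/2}$ with
probability at least~$\frac13$.  Since $D_*\ge n^{-1/3}$, we may therefore
evaluate every term at the actual matrix, on the event $\Xi\le4$, at the cost
of a factor~$K^C$.  Equation~\eqref{eq:sumd} then yields
\begin{equation}
|\partial_t\E\tilde\Phi| \le K^Cd^{-1/2} \to 0.
\end{equation}
The case $\Phi=1$ shows that the mean of the cutoff tends to one in the
network too.  Hence the replacement changes $\E\Phi$ by~$o(1)$, as required.

Next we replace the two-valued matrix by the matrix~\eqref{eq:class} with
$\mat{E}=0$ and $\mat{N}$ Gaussian, of variance $v_{ij}$ off the diagonal
and $2/n$ on it.  Off the diagonal, the first three moments agree to
$O(n^{-2})$ and the fourth moments are $O(n^{-2})$.  On the diagonal, after
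subtracting~$d_i$, the first two moments are $O(n^{-1}\log n)$.  All the
intermediate matrices have the form~\eqref{eq:class}.  By the bound on
derivatives, $\E\Phi$ changes by at most $n^{-1/3+o(1)}$.

The modularity matrix at fixed~$p$ can be joined to the argument at this
step.  Take $H_{ij}=-h_{ij}$ and $H_{ii}=2$ in place of
Eq.~\eqref{eq:bethe}.  As $\eps=O(n^{-1/2})$, the matrix $\mat{H}_0$ already
has the form~\eqref{eq:class}.  The only difference is that the third
moments now contain a common term of size $O(n^{-3/2})$, which multiplies
$\sum_{i<j}\E\,\partial_{ij}^3\Phi$ when elements are replaced independently
with probability~$t$.  Up to terms $\prec n^{-2/3}$, the derivative
$\partial_{ij}^3\Phi$ is a real-linear combination of the quantities
$n^{1/3}(\mat{G}\vec{u})_i(\mat{G}\vec{u})_j$ and $\Im G_{ij}$, with bounded
coefficients independent of $i,j$.  Their sums over pairs are
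$\prec n^{2/3}$, by Eq.~\eqref{eq:local} applied with the uniform unit
vector~$\vec{1}$.  The extra error is thus at most $n^{-1/6+o(1)}$.

It remains to remove the dependence of the variances on the labels.
Conjugation by $\diag(\sigma_i)$ preserves the law of the Gaussian matrix
and turns $\vec{u}$ into~$\vec{1}$.  After this the labels enter only
through $s=\sigma$ in Eq.~\eqref{eq:class}, and we average over them again.
Differentiating a Gaussian expectation with respect to $v_{ij}$ inserts the
operator $\mathcal{L}_{ij}=\half\partial_{ij}^2+\partial_{ii}+\partial_{jj}$,
so that
\begin{equation}
{d\,\E\Phi\over d\eps'} = {1\over n}\sum_{i<j}\E[s_is_j\,\mathcal{L}_{ij}\Phi].
\label{eq:profile}
\end{equation}
For a fair sign $s_i$, the mean of $s_if(s_i)$ equals the mean of $f'(s_i)$
with $s_i$ uniform on $[-1,1]$.  A term of Eq.~\eqref{eq:profile} is
therefore equal to
$(\eps'/n)\sum_{k\ne i}\E[s_ks_j\,\mathcal{L}_{ik}\mathcal{L}_{ij}\Phi]$,
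with $s_i$ now uniform.  Whenever $k$ differs from $j$ and from the indices
already used, we repeat the step with~$s_k$ and gain another factor~$\eps'$.
The other choices of $k$ are bounded in number and carry a factor~$1/n$.
After $r$ steps, the bound on derivatives shows that each term is at most
$n^{-1/3+o(1)}(\eps^r+n^{-1})$.  Taking a fixed $r>2/\delta$, we find that
Eq.~\eqref{eq:profile} is at most $n^{-1/3+o(1)}$.  At $\eps'=0$ the matrix
is $2-\mat{W}$, and Eq.~\eqref{eq:compare} is proved.

We can now read off the eigenvector.  Let $\zeta_1\le\zeta_2\le\ldots$ be the
eigenvalues of $n^{2/3}\mat{H}$, with eigenvectors~$\vec{v}_k$, and let
$O_k=n^{1/3}(\vec{u}\cdot\vec{v}_k)^2$.  For $\zeta=x+i\eta$, the formulas
for a rank-one perturbation give
\begin{equation}
\sum_k {O_k\,\eta\over|\zeta_k-\zeta|^2}
  = -\Im{1+n^{-1/3}X\over w+\theta X}, \qquad
\sum_k \arccot{\zeta_k-x\over\eta} = -\Theta-\arg(-w-\theta X).
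\label{eq:transforms}
\end{equation}
Combining the second formula at $\eta$ and $2\eta$ produces the smoothed
count $\mathcal{N}(x,\eta)=\sum_k\varphi((\zeta_k-x)/\eta)$.  Here
$\varphi(t)=[2\arccot t-\arccot(t/2)]/\pi$ decreases from 1 to~0 and decays
as~$t^{-3}$.

Consider first the Gaussian case $\mat{H}=2-\mat{Y}$.  At $2+in^{-2/3}$ theStieltjes transform of the GOE is within $Cn^{-1/3}$ of that of the
semicircle in $L^2$~\cite{BMP22}.  Together with interlacing, this makes
$\sum_k(1+\zeta_k^2)^{-1}$ tight, and hence also $\mathcal{N}(x,\eta)$.
Together with rotation invariance, it makes $X(i)$ tight.  The top
eigenvector of $\mat{W}$ alone keeps $\Im X(i)$ away from zero in
probability.  By the Schwarz--Pick lemma, each $X(\zeta)$ is then tight in
the open upper half-plane, where the right-hand sides of
Eq.~\eqref{eq:transforms} are smooth.

By Eq.~\eqref{eq:compare}, every subsequence thus has a further subsequence
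along which the first sum in Eq.~\eqref{eq:transforms} and
$\mathcal{N}(x,\eta)$, for all rational $x$ and $\eta$, have the same joint
limit law in the network as in the Gaussian model.  We may realize the
convergence almost surely.  The limits of the first sum determine the vague
limit of the measure $\sum_kO_k\delta_{\zeta_k}$.  The limits of
$\mathcal{N}$ determine that of the counting function
$\#\{k:\zeta_k\le x\}$, because for any $\rho>0$, as $\eta\to0$,
\begin{equation}
[1-o(1)]\,1_{t\le-\rho} \le \varphi(t/\eta) \le 1_{t\le\rho}+o(1)\,\varphi(t)
\end{equation}
uniformly in~$t$.  This count includes all eigenvalues below the window.  By
the theorem of~\cite{BV13}, its limit starts at zero and first jumps, by
exactly one, at a point distributed as~$\Lambda(w)$.  In both models,
therefore, $\zeta_1$ converges to that point and $O_1$ to the mass placed
there by the limiting measure.  In the Gaussian model $O_1=O$ is uniformly
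integrable, so this mass has mean~$a(w)$.  Fatou's lemma gives
$\liminf\E O_1\ge a(w)$ in the network, and Theorem~1 gives the opposite
bound.  This proves Theorem~2.

\medskip
Several questions are left open.  We have treated the unmodified modularity
matrix only at fixed density, and we do not know how sparse the network can
be before its eigenvector falls short of~$a(w)$.  When the degree diverges
more slowly than every power of~$n$, Theorem~1 gives the exact limit, but we
have not shown that an efficient method reaches it.  At bounded degree we
have only an upper bound, and we would expect the constant to depend on~$d$.
Finally, our sharp results concern the squared overlap, and it would be
interesting to find the corresponding constant for the number of correctly
classified vertices.

\end{document}
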